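# Optimal Uniform Generalization Bounds for Overparameterized Neural Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known uniform error rates for neural tangent (NT) kernel models begin to decay only when the sample size $n$ is exponential in the input dimension $d$. We determine the best possible uniform error below that scale, for power ReLU activations and any fixed depth. The maximal information gain describes kernel regression exactly, but it does not describe the learning problem. With exact labels, kernel regression on inputs chosen in advance needs a superpolynomial number of samples for its uniform error to vanish. A linear predictor built from data on random great circles needs only $n/d\to\infty$, and this condition is necessary. For ReLU the optimal error is of order $(\log n)^{-1/4}$ throughout the range $d\log^3 d\le n\le e^{c_0d}$. For $n\ge d^2$ in this range, we find the optimal error at every noise level. The lower bounds hold for all randomized and adaptive learners. They rest on a dimension-free moment inequality for short sums of powers of linear forms.

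## 1 Introduction

A uniform generalization bound controls the error of a model at all test points at once. Vakili, Bromberg, Garcia, Shiu and Bernacchia (2021) proved such bounds for infinitely wide networks on the sphere $\mathbb S^{d-1}$. They assume that the target $f$ lies in the reproducing kernel Hilbert space (RKHS) of the network's kernel, and they propose the maximal information gain (MIG) as the complexity of learning it. Collecting data where the posterior variance is largest and applying kernel regression, they obtain
$$\|f-\hat f_n\|_\infty=\tilde O\big(n^{-\nu/(2\nu+d-1)}\big).$$
Here $\nu$ measures the smoothness of the activation, with $\nu=1/2$ for the ReLU NT kernel.

Their aim was to avoid the vacuous bounds of classical learning theory. However, this power of $n$ is at least $e^{-\nu}$ whenever $n\le e^d$, which includes every feasible dataset once $d$ is moderately large. We ask how small the uniform error can be made at subexponential sample sizes, and whether the MIG gives the answer.

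### 1.1 Contributions

All constants below are independent of the dimension.

We first compute the MIG in this range and show that it gives the exact order of the error of kernel regression (Theorem 1). That error stays bounded away from zero for every polynomial sample size. The same lower bound holds for every estimator that uses a fixed design or independent uniform inputs.

We then show that the learning problem is much easier than this when the labels are precise. A linear predictor reaches any fixed uniform accuracy from $O(d)$ samples on random great circles (Proposition 2). For $n\ge d^2$ and every noise level, it is optimal up to a constant among all learners (Theorem 2). In particular, no learner has a polynomial rate in $n$ that is uniform in $d$.

Finally, adaptive sampling separates the two costs of learning. Uniform error $\varepsilon$ is reached from
$$Cd\,\varepsilon^{-\max(2,6/\nu)}+\exp(C\varepsilon^{-2/\nu})$$
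exact labels. The exponential term is sharp up to its constant, and so is the first term when $\nu>3$ (Theorem 3).

**Table 1.** Uniform error with exact labels.

| Learner | Error for $d^2\le n\le e^{\sqrt d}$ | Samples for a fixed small $\varepsilon$, as $d\to\infty$ |
|---|---|---|
| Kernel regression, maximum variance design | $\Theta\big((\log n/\log d)^{-\nu/2}\big)$ | $d^{\Theta(\varepsilon^{-2/\nu})}$ |
| Optimal learner | $\Theta\big((\log n)^{-\nu/2}\big)$ | $d\,\varepsilon^{-\Theta(1)}$ |

Section 6 discusses earlier work and the limits of these results.

## 2 Neural Kernels and the Learning Problem

### 2.1 The Kernels

Fix the activation $\max(0,u)^s$, with $s\ge1$ an integer, and a number of layers $l\ge2$. As in Vakili et al. (2021, Section 2 and Lemma 1), the two layer random feature (RF) kernels satisfy
$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_s'=\tfrac{s^2}{2s-1}\kappa_{s-1},\qquad \kappa_s(-1)=0,\quad\kappa_s(1)=1.$$
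The two layer NT kernel is $\kappa_{\mathrm{NT},s}(u)=u\kappa_s'(u)+\kappa_s(u)$. Deeper kernels are given by
$$\kappa_s^l=\kappa_s\circ\kappa_s^{l-1},\qquad \kappa^l_{\mathrm{NT},s}=c_s\,\kappa^{l-1}_{\mathrm{NT},s}\cdot(\kappa_s'\circ\kappa_s^{l-1})+\kappa_s^l,$$
where the value of $c_s>0$ will not matter.

From now on $\kappa$ is one of these kernels. We set $\nu=s-\frac12$ in the NT case and $\nu=s+\frac12$ in the RF case. The RKHS of $\kappa(x^\top x')$ on $\mathbb S^{d-1}$, $d\ge3$, is $\mathcal H$. Positive constants $c,C,c_0$, and those implied by $\asymp$, depend only on $\kappa$.

### 2.2 Learners

A *learner* chooses $x_1,\dots,x_n\in\mathbb S^{d-1}$, observes $y_i=f(x_i)+\epsilon_i$, and returns a function $\hat f_n$. The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma=0$ is allowed. Each choice may depend on the earlier labels and on internal randomness. The optimal uniform error is
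$$\mathcal E(n,d,\sigma)=\inf_{\text{learners}}\ \sup_{\|f\|_{\mathcal H}\le1}\mathbb E\|f-\hat f_n\|_\infty .$$
By the *error* of a given learner we mean the supremum in this formula.

The rates are expressed through
$$\varphi(k)=k\log(e+d/k),\qquad k_d(t)=\min\{k\in[1,\infty):\varphi(k)\ge\log t\},$$
with $k_d(\infty)=\infty$. Roughly, $k_d(t)$ is the degree at which the space of polynomials has dimension $t$. For $d\le t\le e^{\sqrt d}$ we have $k_d(t)\asymp\log t/\log d$.

## 3 The RKHS of the Neural Kernels in High Dimensions

The Mercer eigenvalues of $\kappa$ depend on $d$, while its Taylor coefficients do not. We therefore work with the latter.

**Proposition 1.** *We have $\kappa(u)=\sum_{j\ge0}a_ju^j$ with $a_j\ge0$ and $a_2>0$. Moreover, $\sum_{j\ge K}a_j\asymp K^{-\nu}$ for $K\ge1$.*

*Proof Sketch.* For two layers we integrate the series of $\arcsin$. Adding a layer forms a random sum, which preserves the tail. See Appendix B. $\square$

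Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. Let $f_j$ be the component of $f$ in that space, and put $t_j=\sqrt{N_j}\|f_j\|_{L^2}$. The addition theorem gives $\|f_j\|_\infty\le t_j$.

Write $\kappa=\sum_jb_jP_j$ in Gegenbauer polynomials with $P_j(1)=1$. Mercer's theorem gives $\|f\|_{\mathcal H}^2=\sum_jt_j^2/b_j$. Each $u^i$ is positive definite on the sphere, so it is a convex combination of $P_0,\dots,P_i$. Hence, for $\|f\|_{\mathcal H}\le1$,
$$\sum_{j\ge K}b_j\le CK^{-\nu},\qquad \Big\|\sum_{j>K}f_j\Big\|_\infty\le CK^{-\nu/2},\qquad \Big\|\sum_{i\ge j}f_i\Big\|_{L^2}^2\le\frac{\kappa(1)}{N_j}.\tag{1}$$
The second bound is Cauchy–Schwarz. The third holds because $N_i$ increases and $b_i\le\kappa(1)$.

## 4 Information Gain and the Limits of Kernel Regression

Let $\mathbf K_n$ be the kernel matrix of $n$ inputs, $\mathbf k_n(x)=[\kappa(x^\top x_i)]_{i\le n}$, and $Y_n$ the vector of labels. The MIG at unit regularization is $\gamma(n)=\sup\frac12\log\det(\mathbf I+\mathbf K_n)$, where the supremum is over the inputs.

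By *kernel regression* we mean any predictor $\mathbf k_n(x)^\top\psi(\mathbf K_n)Y_n$ with $|t\psi(t)|\le1$. This includes ridge regression, interpolation, and kernel gradient flow started at zero and stopped at any time.

**Theorem 1.** *Let $d\le n\le e^{c_0d}$. Then $\gamma(n)\asymp n\,k_d(n)^{-\nu}$. When $\sigma=0$, ridge regression with unit regularization on the maximum variance design has error $\asymp k_d(n)^{-\nu/2}$. For every $\sigma\ge0$, each of the following has error at least $c\,k_d(n)^{-\nu/2}$:*

*(a) any estimator on a fixed set of inputs;*

*(b) kernel regression, with possibly random inputs and $\psi$ chosen without seeing the labels;*

*(c) any estimator on independent uniform inputs.*

*Proof Sketch.* The terms of $\kappa(\theta^\top x)$ of degree about $K$ form a spike at $\theta$. Scaled to unit norm, it has height about $K^{-\nu/2}$. When $K$ is a large multiple of $k_d(n)$, none of these methods detects it for a typical $\theta$. See Appendix C. $\square$

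## 5 Optimal Uniform Bounds on the Generalization Error

### 5.1 Learning from Random Great Circles

A component of high degree can be large at one point and tiny at typical points, where the lower degrees mask it. On a circle, the lower degrees can be cancelled exactly without being learned.

Fix an integer $K\ge1$ with $2K+1\le n$, and put $m=\lfloor n/(2K+1)\rfloor$. Draw independent uniformly distributed orthonormal pairs $(u_r,v_r)$, $r\le m$, and let $z_r=u_r+\mathrm iv_r$. Observe labels $y_{r,\omega}$ at the points $u_r\cos\omega+v_r\sin\omega$, where $\omega$ runs over the $2K+1$ multiples of $2\pi/(2K+1)$. Define
$$c_{r,j}=\frac1{2K+1}\sum_\omega y_{r,\omega}e^{-\mathrm ij\omega},\qquad \hat f_n(x)=\frac1m\sum_{r=1}^m\sum_{j=0}^KN_j\operatorname{Re}\big(c_{r,j}\,[z_r^\top x]^j\big).\tag{2}$$
Here $[\zeta]$ is the projection of $\zeta\in\mathbb C$ onto the disc of radius $\rho$, where $\rho^2=\min(1,32K/d)$.

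This predictor has one hidden layer, and each unit reads two linear forms of $x$. It is linear in the labels and uses neither $s$ nor $l$.

**Proposition 2.** *For every $d\ge3$ and $\sigma\ge0$, the predictor (2) has error at most*
$$CK^{-\nu/2}+Ce^{17K}\sqrt{\frac{d\,(1+\sigma^2N_K)}{n}}.$$

*Proof Sketch.* Without clipping, the $j$th term is unbiased for $f_j(x)$. Both $c_{r,j}$ and $(z_r^\top x)^j$ have size about $N_j^{-1/2}$, so the dimension cancels. Clipping makes the supremum over $x$ cost only a factor $\sqrt d$. See Appendix D. $\square$

### 5.2 The Optimal Error at Every Noise Level

A matching lower bound must rule out every other cancellation among $n$ exact labels. The following inequality does so. It requires no separation of the points and no bound on the coefficients.

**Lemma 1.** *Let $p(g)=\sum_{i=1}^n\alpha_i(x_i^\top g)^k$, with arbitrary $\alpha_i\in\mathbb R$ and $x_i\in\mathbb R^d$. For a standard Gaussian vector $g$,*
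$$\big(\mathbb E|p(g)|\big)^2\le n\binom{k}{\lfloor k/2\rfloor}^{-1}\mathbb E\,p(g)^2 .$$

The proof is in Appendix E.

**Theorem 2.** *For $d^2\le n\le e^{c_0d}$ and every $\sigma\ge0$,*
$$\mathcal E(n,d,\sigma)\asymp\min\big\{\log n,\ k_d(n/\sigma^2)\big\}^{-\nu/2}.$$
*The rate is attained by (2), or by the zero predictor when the minimum is below a constant.*

*Proof Sketch.* We hide a random spike in a Gaussian background that has the same second moments in each degree. Every normalized measurement responds to the spike with mean square one. By Lemma 1, its typical response is nevertheless exponentially small in the degree. See Appendix F. $\square$

Thus precision can stand in for sample size. The optimal learner behaves as if it had $n/\sigma^2$ samples, until it reaches degree about $\log n$. By Theorem 1, kernel regression gains nothing of this kind.

### 5.3 Sample Sizes Proportional to the Dimension

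**Proposition 3.** *Let $\sigma=0$. For all $d\ge3$ and integers $K\ge1$, an adaptive learner has error at most $CK^{-\nu/2}$ and uses at most $CdK^{\max(\nu,3)}+C^K$ samples.*

**Theorem 3.** *For $d\le n\le e^{c_0d}$,*
$$c\Big[\Big(\frac dn\Big)^{1/2}+(\log n)^{-\nu/2}\Big]\le\mathcal E(n,d,0)\le C\Big[\Big(\frac dn\Big)^{\min(1/2,\ \nu/6)}+(\log n)^{-\nu/2}\Big].$$
*The bounds match throughout this range if $\nu>3$, and for $n\ge d\log^3d$ otherwise. As $d\to\infty$, $\mathcal E(n,d,0)\to0$ if and only if $n/d\to\infty$.*

*Proof Sketch.* Every $f$ in the unit ball is uniformly close to a function of a few linear forms. We screen many random circles with a number of samples independent of $d$. We then measure full gradients on only a few of them, and apply Proposition 2 in the subspace found. See Appendices G and H. $\square$

## 6 Discussion

In fixed dimension, Janz, Akhavan and Tsybakov (2026) determine the sharp order of the MIG for Matérn kernels. In that setting it is classical that randomization does not improve the rate of uniform recovery from function values (Novak, 1988).

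Kuo, Wasilkowski and Woźniakowski (2008) relate deterministic uniform approximation in an RKHS to the tail of its spectrum. Chen, Long and Wu (2025) give spectral upper and lower bounds for independent noisy samples, and deduce a curse of dimensionality for ReLU kernels. Theorem 1 belongs to this line, and its upper bound is the argument of Vakili et al. (2021) with the dimension tracked. Our main contribution is Section 5, which shows that the spectral tail does not govern general learners and identifies what does.

The closest positive result is due to Kunsch (2018), building on Mathé (1991). He shows that randomization can remove the curse of dimensionality for uniform approximation in Hilbert spaces. His method reads Gaussian linear functionals of $f$, which labelled data do not supply. Theorem 2 shows what can be achieved with function values alone. The Hilbert norm matters here: for bounded polynomials of low degree on the cube, van Doornmalen et al. (2026) show that randomization saves at most a factor of two.

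Several ingredients have precedents.

- Cancelling low degrees along a curve is familiar from low degree testing (Rubinfeld and Sudan, 1996).
- The rank step of Lemma 1 is Sylvester's catalecticant bound, also known as the method of partial derivatives (Nisan and Wigderson, 1996).
- Meyer, Swartworth and Woodruff (2025) prove exponential lower bounds for a different problem with tensor product queries, under a conditioning assumption.
- Recovering a subspace from sampled gradients follows Fornasier, Schnass and Vybíral (2012). Approximating tensors by sampling goes back to de la Vega et al. (2005).

The results have limits. The gain over kernel regression needs precise labels, as in distillation or simulation. For fixed $\varepsilon$, the precision needed is of order $\varepsilon^{-2/\nu}\log d$ bits, and Theorem 2 shows that this cannot be avoided. Our constants are large. For $\nu<3$ we have not found the exact rate in the window $d\le n\le d\log^3d$, and we do not claim sharpness beyond $n=e^{c_0d}$.

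## A Notation and Elementary Bounds

The sphere carries the uniform probability measure, and $\theta$ is a uniform point on it. For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. We use the standard fact that, for $d\ge3$, the complex spherical harmonics of different degrees form inequivalent irreducible representations of $O(d)$.

The function $\varphi$ is increasing. For $k,L\ge1$,
$$\varphi(k)\ge\max(k,\log d),\qquad \varphi(Lk)\ge\frac{L}{1+\log L}\,\varphi(k).\tag{3}$$
For integers $k\ge1$ we have $N_k\le\binom{d+k-1}{k}\le\binom{d+k}k\le e^{2\varphi(k)}$. If also $k\le d/8$ and $|x|=1$, then
$$\mu_k:=\mathbb E(\theta^\top x)^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le(k/d)^k\le e^{-\varphi(k)/2}.\tag{4}$$

Every degree used in the lower bounds is at most $C\log n$. We choose $c_0$ last, so that $d\le n\le e^{c_0d}$ forces these degrees to be at most $d/8$ and forces $d$ to be as large as needed.

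## B Proof of Proposition 1

The coefficients of $\arcsin$ are $\asymp j^{-3/2}$ for odd $j$ and zero for even $j$. After $s$ integrations, the coefficients of $\kappa_s$ with $j>s$ are $\asymp j^{-s-3/2}$ when $j-s$ is odd, and zero otherwise. Those with $j\le s$ are positive multiples of $\kappa_{s-j}(0)>0$. This proves the proposition for $l=2$.

The recursions preserve nonnegative coefficients. Coefficient by coefficient,
$$\kappa_s^l\ge\kappa_s'(0)\,\kappa_s^{l-1},\qquad \kappa^l_{\mathrm{NT},s}\ge c_s\kappa_s'(0)\,\kappa^{l-1}_{\mathrm{NT},s}.$$
This gives $a_2>0$ and the lower bound at every depth.

For the upper bound, normalize each series to be a probability generating function, and put $\alpha=s+\frac12>1$. A composition corresponds to a sum $S=X_1+\dots+X_N$ of independent copies of a variable $X$, with $N$ independent of them. Suppose that $\mathbb P(X\ge t)\le Ct^{-\alpha}$, and let $r=\alpha+1$. Truncating the summands at $K/r$ and applying Chernoff's bound gives
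$$\mathbb P(S\ge K\mid N)\le N\,\mathbb P(X>K/r)+(eN\,\mathbb EX/K)^r.$$
Therefore
$$\mathbb P(S\ge K)\le\mathbb P(N>K)+CK^{-\alpha}\,\mathbb E[N\mathbf 1_{N\le K}]+CK^{-r}\,\mathbb E[N^r\mathbf 1_{N\le K}].$$

If $N$ has tail $O(t^{-\alpha})$, the right side is $O(K^{-\alpha})$. This handles $\kappa_s^l$ by induction. If $N$ has tail $O(t^{1-\alpha})$, the right side is $O(K^{1-\alpha})$. This handles $\kappa_s'\circ\kappa_s^{l-1}$. Sums and products of series correspond to mixtures and to sums of independent variables, and both preserve a tail bound $O(K^{1-\alpha})$. This handles $\kappa^l_{\mathrm{NT},s}$. $\square$

## C Proof of Theorem 1

### C.1 Spikes and a Testing Lemma

Let $\Phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$ and $f_w(x)=\langle w,\Phi(x)\rangle$. Then $\|f_w\|_{\mathcal H}\le\|w\|$.

By Proposition 1, there is a constant $C_0$ such that $J=\{K,\dots,C_0K\}$ satisfies $A:=\sum_{j\in J}a_j\asymp K^{-\nu}$. Let $w_\theta$ be the unit vector $A^{-1/2}(\sqrt{a_j}\,\theta^{\otimes j})_{j\in J}$, and put
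$$h_\theta(x)=f_{w_\theta}(x)=A^{-1/2}\sum_{j\in J}a_j(\theta^\top x)^j.$$
Then $\|h_\theta\|_{\mathcal H}\le1$, $h_\theta(\theta)=\sqrt A$, and $|h_\theta(x)|\le\sqrt A\,|\theta^\top x|^K$.

The *transcript* of a learner consists of its internal randomness, its inputs and its labels.

**Lemma 2.** *Let $G$ be a random function, independent of $\theta$, with $\mathbb E\|G\|_{\mathcal H}^2\le1$ and $\mathbb EG(x)^2\le A/1600$ for all $x$. Let $\mathrm{TV}_\theta$ be the total variation distance between a learner's transcripts for the targets $G/11$ and $(G+h_\theta)/11$. If $\mathbb E_\theta\mathrm{TV}_\theta\le1/2$, the learner has error at least $\sqrt A/200$.*

*Proof.* Fix $\theta$ with $\mathrm{TV}_\theta\le1/2$. Let $\varepsilon$ be the error and $\Delta=\sqrt A/11$. Outside an event of probability $0.02$, we have $\|G\|_{\mathcal H}\le10$ and $|G(\theta)|\le\sqrt A/4$. Both targets then lie in the unit ball, and their values at $\theta$ are within $\Delta/4$ of $0$ and $\Delta$ respectively.

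So the test $\hat f_n(\theta)>\Delta/2$ errs with probability at most $0.02+4\varepsilon/\Delta$ under each hypothesis. These two probabilities sum to at least $1/2$, which gives the claim. $\square$

### C.2 The Lower Bounds

**Parts (a) and (b).** Take $K=\lceil Ck_d(n)\rceil$ with $C$ large. Condition on the inputs, and let $\Pi$ project onto the span of the $\Phi(x_i)$. Bounding an operator norm by a Hilbert–Schmidt norm gives, for an independent copy $\theta'$,
$$\mathbb E_\theta\|\Pi w_\theta\|^2\le n\,\|\mathbb E\,w_\theta\otimes w_\theta\|\le n\big(\mathbb E\langle w_\theta,w_{\theta'}\rangle^2\big)^{1/2}\le n\sqrt{\mu_K}.$$
By (3) and (4), this is at most $e^{-K/8}\le A/(4\kappa(1))$. Hence
$$\mathbb E_\theta\big[\sqrt A-\sqrt{\kappa(1)}\,\|\Pi w_\theta\|\big]\ge\sqrt A/2.\tag{5}$$

In (a), the two functions $\pm f_{w_\theta-\Pi w_\theta}$ lie in the unit ball and vanish on the inputs. Their absolute value at $\theta$ is at least the bracket in (5).

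In (b), let the target be $h_\theta$. The prediction averaged over the noise is $f_{w'}$ with $\|w'\|\le\|\Pi w_\theta\|$, because $|t\psi(t)|\le1$. By Jensen's inequality, the expected error at $\theta$ is again at least the bracket. In both cases the error is at least $\sqrt A/2$.

**Part (c).** Take $k_0=\lceil Ck_d(n)\rceil$ so that $n^2\mu_{k_0}\le10^{-3}$. Proposition 1 gives a degree $k\in[k_0,C_0k_0]$ with $a_k\ge ck^{-1-\nu}$. The matrix $\Gamma=[(x_i^\top x_{i'})^k]$ satisfies $\mathbb E\|\Gamma-\mathbf I\|_F^2\le n^2\mu_k$. So $\Gamma\succeq\mathbf I/2$ with probability at least $0.99$.

Let $\xi$ be a standard Gaussian vector in the space of symmetric $k$-tensors, whose dimension is $D=\binom{d+k-1}k$. Put $G(x)=\sqrt{a_k/D}\,\langle\xi,x^{\otimes k}\rangle$, so that $\mathbb E\|G\|_{\mathcal H}^2\le1$. The values of $G$ on the inputs have covariance $(a_k/D)\Gamma$. The total variation bound for a Gaussian shift gives
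$$\mathrm{TV}_\theta\le0.01+\big(nA\mu_KD/a_k\big)^{1/2}.$$
By (3) and (4), this is at most $1/2$ when $K$ is a large constant multiple of $k$. Also $\mathbb EG(x)^2=a_k/D\le\kappa(1)d^{-1/4}e^{-k/4}\le A/1600$ for large $d$. Lemma 2 applies.

### C.3 The Upper Bounds

Split $\kappa$ after degree $K=\lfloor ck_d(n)\rfloor$. For small $c$, the first part has rank at most $\binom{d+K}K\le\sqrt n$. Bounding the second part by its trace gives
$$2\gamma(n)\le\sqrt n\log(1+n\kappa(1))+n\sum_{j>K}a_j\le Cn\,k_d(n)^{-\nu}.$$

Let $v_i(x)$ be the posterior variance after $i$ points, at unit regularization. For exact labels, $|f(x)-\hat f_n(x)|^2\le v_n(x)$. For the maximum variance design,
$$n\sup_xv_n(x)\le\sum_iv_{i-1}(x_i)\le C\sum_i\log(1+v_{i-1}(x_i))=C\log\det(\mathbf I+\mathbf K_n).$$
The error is therefore at most $C\sqrt{\gamma(n)/n}$. Comparing this with part (a) gives the lower bound on $\gamma(n)$. $\square$

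## D Proof of Proposition 2

Consider one circle, and write $c_j(f)$ for its coefficient without noise.

**Unbiasedness.** Since $z^\top z=0$, the function $x\mapsto(z^\top x)^j$ is a spherical harmonic of degree $j$. The operator $f\mapsto\mathbb E[c_j(f)(z^\top\cdot)^j]$ commutes with $O(d)$. By Schur's lemma it is a multiple of $f\mapsto f_j$.

On the circle, $z^\top x=e^{\mathrm i\omega}$. So the rank one operator inside the expectation has trace $c_j((z^\top\cdot)^j)=1$. It follows that
$$N_j\,\mathbb E\big[c_j(f)(z^\top x)^j\big]=f_j(x).$$

**Moments.** A polynomial of degree less than $j$ restricts to a trigonometric polynomial of degree less than $j$, which $c_j$ annihilates. Each point of the circle is uniformly distributed. Hence (1) gives
$$N_j\,\mathbb E|c_j(f)|^2\le\kappa(1),\qquad N_j\,\mathbb E|c_{r,j}|^2\le C(1+\sigma^2N_K).$$
The variable $|z^\top x|^2$ has law $\mathrm{Beta}(1,(d-2)/2)$, so
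$$\mathbb E|z^\top x|^{2p}=\prod_{i=0}^{p-1}\frac{2i+2}{d+2i}.$$
In particular $N_j\,\mathbb E|z^\top x|^{2j+2K}\le2^j(4K/d)^K$ for $j\le K$.

**Bias.** If $\rho=1$, clipping has no effect. Otherwise use $|\zeta^j-[\zeta]^j|\le|\zeta|^{j+K}\rho^{-K}$. By Cauchy–Schwarz, the squared bias of the $j$th term is at most
$$\kappa(1)\,2^K\big(4K/(d\rho^2)\big)^K=\kappa(1)\,4^{-K}.$$
Together with (1), this gives $\|f-\mathbb E\hat f_n\|_\infty\le CK^{-\nu/2}$.

**Fluctuation.** The term $j=0$ contributes at most $C\sqrt{(1+\sigma^2)/m}$. Put $g_r(\zeta)=\sum_{j=1}^KN_j\operatorname{Re}(c_{r,j}[\zeta]^j)$. This function vanishes at zero and has Lipschitz constant at most $\Lambda_r=\sum_jjN_j\rho^{j-1}|c_{r,j}|$. Since $\rho^{-2}\le d$ and
$$N_j\rho^{2j}\le\frac{((d+K)\rho^2)^j}{j!}\le e^{33K},$$
we have $\mathbb E\Lambda_r^2\le CK^4e^{33K}d(1+\sigma^2N_K)$.

We use the contraction inequality of Maurer (2016). If $|\chi_r(x)-\chi_r(x')|\le|\phi_r(x)-\phi_r(x')|$ for vector valued maps $\phi_r$, then, for independent random signs,
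$$\mathbb E\sup_x\sum_r\eta_r\chi_r(x)\le\sqrt2\,\mathbb E\sup_x\sum_{r,i}\eta_{r,i}\,\phi_r(x)_i.$$
Apply this on the unit ball, conditionally on the data, with $\phi_r(x)=\Lambda_r(u_r^\top x,v_r^\top x)$. After symmetrization,
$$\mathbb E\sup_x\Big|\frac1m\sum_r\big(g_r(z_r^\top x)-\mathbb Eg_r(z_r^\top x)\big)\Big|\le\frac{4\sqrt2}m\,\mathbb E\Big|\sum_r\Lambda_r(\eta_{r,1}u_r+\eta_{r,2}v_r)\Big|\le8\sqrt{\frac{\mathbb E\Lambda_1^2}m}.$$
Since $m\ge n/(6K)$, the proposition follows. $\square$

## E Proof of Lemma 1

Let $T=\sum_i\alpha_ix_i^{\otimes k}$, $a=\lfloor k/2\rfloor$ and $b=k-a$. For an independent copy $g'$ of $g$, put
$$B(g,g')=\langle T,g^{\otimes a}\otimes g'^{\otimes b}\rangle=\sum_i\alpha_i(x_i^\top g)^a(x_i^\top g')^b.$$
This kernel has rank at most $n$. Its singular value decomposition in Gaussian $L^2$ is a polynomial identity $B(g,g')=\sum_{i\le n}\lambda_i\phi_i(g)\chi_i(g')$, with orthonormal systems $(\phi_i)$ and $(\chi_i)$. Since $p(g)=B(g,g)$,
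$$\mathbb E|p|\le\sum_i\lambda_i\le\sqrt{n\,\mathbb EB^2}.$$

It remains to show that $\mathbb EB^2\le\binom ka^{-1}\mathbb Ep^2$. Write $\operatorname{tr}^rT$ for the contraction of $r$ pairs of indices. The Hermite expansion of $p$ is
$$p(g)=\sum_r\frac{k!}{2^r\,r!\,(k-2r)!}\,\langle\operatorname{tr}^rT,H_{k-2r}(g)\rangle.$$
The Hermite tensors $H_q$ are orthogonal across degrees, and $\mathbb E\langle S,H_q\rangle^2=q!\,\|S\|_F^2$ for symmetric $S$. Expanding $B$ in the same way in each variable, we obtain
$$\mathbb Ep^2=\sum_tw_{k,t}\|\operatorname{tr}^tT\|_F^2,\qquad \mathbb EB^2=\sum_{r,r'}w_{a,r}w_{b,r'}\|\operatorname{tr}^{r+r'}T\|_F^2,$$
where $w_{k,t}=k!^2/(4^t\,t!^2\,(k-2t)!)$. For each $t$,
$$\sum_{r+r'=t}\frac{w_{a,r}w_{b,r'}}{w_{k,t}}=\binom ka^{-2}\sum_r\binom tr^2\binom{k-2t}{a-2r}\le\binom ka^{-1}.$$
The last step uses $\binom tr^2\le\binom{2t}{2r}$ and Vandermonde's identity. $\square$

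For $k\ge2$ we have $\mathbb E|g|^k\ge d^{k/2}$ and $\mathbb E|g|^{2k}\le(d+2k)^k$. Also $\binom ka\ge2^k/(k+1)$. Passing to polar coordinates therefore gives, for $2\le k\le d/8$,
$$\big(\mathbb E|p(\theta)|\big)^2\le n(k+1)(5/8)^k\,\mathbb Ep(\theta)^2.\tag{6}$$

## F Proof of Theorem 2

Put $k=\min\{\log n,k_d(n/\sigma^2)\}$.

### F.1 The Upper Bound

Take $K=\lfloor ck\rfloor$ with $c$ small. If $K=0$, the zero predictor has error at most $\sqrt{\kappa(1)}\le Ck^{-\nu/2}$.

Otherwise $k>1$, so $\varphi(k)\le\log(n/\sigma^2)$. Using $n\ge d^2$ and (3),
$$e^{34K}d/n\le e^{-K},\qquad e^{34K}dN_K\sigma^2/n\le e^{37\varphi(K)-\varphi(k)}\le e^{-K}.$$
Proposition 2 gives the bound.

### F.2 The Lower Bound $(\log n)^{-\nu/2}$

This part holds for all $d\le n\le e^{c_0d}$ and all $\sigma\ge0$. Take $K=\lceil C\log n\rceil$, with $J$, $A$ and $h_\theta$ as in Appendix C.1.

**The background.** Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$, with the inner product of $L^2(\mathbb S^{d-1})$. For $j\in J$, let $W_j$ be independent standard Gaussian linear functionals on $\mathcal P_j$. Put $q_{j,x}(\cdot)=(x^\top\cdot)^j$ and
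$$G(x)=A^{-1/2}\sum_{j\in J}a_jW_j(q_{j,x}).$$
We can write $W_j(q_{j,x})=\langle\xi_j,x^{\otimes j}\rangle$, where $\xi_j$ is a centred Gaussian tensor with the same second moments as $\theta^{\otimes j}$. In particular $\mathbb E\|\xi_j\|_F^2=1$. Hence $\mathbb E\|G\|_{\mathcal H}^2\le1$ and $\mathbb EG(x)^2\le A\mu_K\le A/1600$.

Passing from $G$ to $G+h_\theta$ shifts each $W_j$ by the evaluation functional $p\mapsto p(\theta)$.

**The transcript.** At each input $x_i$, reveal to the learner the value at $q_{j,x_i}$ of every one of the possibly shifted functionals, $j\in J$. The label is a fixed function of these values and of independent noise. So this can only increase the total variation distance.

For each $j$, apply Gram–Schmidt to $q_{j,x_1},q_{j,x_2},\dots$. This gives polynomials $p_{j,1},p_{j,2},\dots$, where $p_{j,i}=0$ if no new direction appears. Each $p_{j,i}$ is determined before the $i$th answer is given. The new information in that answer consists of the values of the functionals at the nonzero $p_{j,i}$.

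Given the past, the part of $W_j$ orthogonal to the directions already examined is still standard Gaussian. The new values are therefore conditionally independent. They have law $\mathcal N(0,1)$ without the spike and $\mathcal N(p_{j,i}(\theta),1)$ with it. Coupling the two experiments step by step until they first differ gives
$$\mathrm{TV}_\theta\le\mathbb E_0\sum_{i\le n}\sum_{j\in J}|p_{j,i}(\theta)|,$$
where $\mathbb E_0$ refers to the experiment without the spike.

In that experiment the $p_{j,i}$ do not depend on $\theta$. Each has $L^2$ norm at most one and is a combination of at most $n$ powers of linear forms. By (6),
$$\mathbb E_\theta\mathrm{TV}_\theta\le n^{3/2}\sum_{j\ge K}\sqrt{j+1}\,(5/8)^{j/2}\le Cn^{3/2}(4/5)^K\le\tfrac12.$$
Lemma 2 gives $\mathcal E(n,d,\sigma)\ge c(\log n)^{-\nu/2}$.

### F.3 The Lower Bound Due to Noise

Suppose that $k=k_d(n/\sigma^2)<\log n$. Take $G=0$ and $K=\lceil Ck\rceil$. By the chain rule, the Kullback–Leibler divergence between the two transcripts, averaged over $\theta$, is at most
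$$\sigma^{-2}\,\mathbb E_0\sum_i\mathbb E_\theta h_\theta(x_i)^2\le\kappa(1)\,n\mu_K/\sigma^2\le\kappa(1)\,e^{\varphi(k)-\varphi(K)/2}.$$
By (3), this is at most $1/2$ for large $C$. Pinsker's inequality and Lemma 2 finish the proof. $\square$

## G Proof of Proposition 3

We need a rule for selecting columns. Cohen, Nelson and Woodruff (2016) prove the following. If $\|X\|\le1$ and $\|X\|_F^2\le r$, with $r\ge1$, then some diagonal matrix $D$ with $O(r)$ nonzero entries satisfies $\|X^\top D^2X-X^\top X\|\le1/2$.

Given a matrix $Z\ne0$, apply this to $X=Z^\top(ZZ^\top+\lambda\mathbf I)^{-1/2}$ with $\lambda=\|Z\|_F^2/r$. We get $ZD^2Z^\top\succeq(ZZ^\top-\lambda\mathbf I)/2$. Testing this on vectors orthogonal to the selected columns shows that the projection $\Pi$ onto those $O(r)$ columns satisfies
$$\|Z-\Pi Z\|\le\|Z\|_F/\sqrt r.\tag{7}$$

Let $R=64^K$. If $d<R^7$, Proposition 2 already gives the result with $C^K$ samples. So assume $d\ge R^7$. Then $N_j\asymp d^j/j!$ for $j\le2K$.

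**Step 1: reduction to a subspace.** Write $f_j(x)=\langle T_j,x^{\otimes j}\rangle$, with $T_j$ symmetric and traceless. For $1\le j\le K$,
$$\|T_j\|_F^2=\frac{d(d+2)\cdots(d+2j-2)}{j!}\,\|f_j\|_{L^2}^2\le Ct_j^2\le C.$$
Let $M_j$ be $T_j$ viewed as a $d\times d^{j-1}$ matrix. Let $P$ project onto a subspace $S$, and put $Q=\mathbf I-P$. Replacing $x$ by $Px$ one factor at a time gives, for $|x|=1$,
$$|\langle T_j,x^{\otimes j}-(Px)^{\otimes j}\rangle|\le\|QM_j\|\sum_{i<j}|Qx|\,|Px|^i\le\sqrt j\,\|QM_j\|.$$
The last step uses $\sum_i|Qx|^2|Px|^{2i}\le1$.

Fix a unit vector $e_0\perp S$, and put $\pi(x)=Px+|Qx|e_0$. Since $P\pi(x)=Px$, the bound above and (1) give
$$\|f-f\circ\pi\|_\infty\le CK^{-\nu/2}+2\sum_{j=1}^K\sqrt j\,\|QM_j\|.\tag{8}$$

**Step 2: gradients on random circles.** Draw $R$ independent vectors $z=u+\mathrm iv$ as in Section 5.1. Each $\bar z^{\otimes q}$ is symmetric and traceless, with squared norm $2^q$. By Schur's lemma, its second moment operator is $2^q/N_q$ times the projection onto such tensors.

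Fix $j$, put $q=j-1$, and let $g(z)=(N_q/2^q)^{1/2}M_j\bar z^{\otimes q}$. Using the previous fact in degrees $q$ and $2q$,
$$\mathbb E\,gg^*=M_jM_j^\top,\qquad \mathbb E|g|^4\le\frac{N_q^2}{N_{2q}}\|T_j\|_F^4\le C4^K.$$
Let $Y$ be the $d\times2R$ matrix whose columns are the real and imaginary parts of the vectors $g(z)/\sqrt R$. Then
$$\mathbb E\|Y\|_F^2=\|T_j\|_F^2,\qquad \mathbb E\|YY^\top-M_jM_j^\top\|_F^2\le C4^K/R=C16^{-K}.\tag{9}$$

**Step 3: measuring one entry.** Let $U$ be the span of all the vectors $u$ and $v$. Let the columns of $W$ be a uniformly random orthonormal basis of $U^\perp$, which has dimension $d'\ge d/2$. For one circle $x_\omega=u\cos\omega+v\sin\omega$ and one column $w$ of $W$, consider
$$\frac1{2j-1}\sum_\omega e^{-\mathrm iq\omega}\Big[f\Big(\frac{x_\omega+w}{\sqrt2}\Big)-f\Big(\frac{x_\omega-w}{\sqrt2}\Big)\Big],$$
where $\omega$ runs over the multiples of $2\pi/(2j-1)$. This uses fewer than $4j$ samples.

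For the component $f_i$, the bracket is a trigonometric polynomial of degree at most $i-1$. Hence the components contribute as follows.

- Those with $i<j$ contribute zero.
- The component $f_j$ contributes $j\,2^{2-3j/2}\,w^\top M_j\bar z^{\otimes q}$, because $x_\omega=(e^{\mathrm i\omega}\bar z+e^{-\mathrm i\omega}z)/2$.
- The rest has mean square at most $4\kappa(1)/N_{j+1}$, by (1), since each input is uniformly distributed.

After rescaling, we can read any entry of a matrix $\hat Y=W^\top Y+\Xi$ at this cost. Each row of $\Xi$ has mean squared norm at most $C4^jj^{-2}N_{j-1}/N_{j+1}\le C4^K/d^2$. Thus $\mathbb E\|\Xi\|_F^2\le CR^{-6}$.

**Step 4: screening the columns.** Read the first $R^6$ rows of $\hat Y$ and multiply them by $\sqrt{d'/R^6}$. Call the result $\tilde Y$.

For a fixed unit vector in $U^\perp$, the rescaled squared norm of its first $R^6$ coordinates is a multiple of a Beta variable. It has mean one and variance at most $2R^{-6}$. By polarization, the same variance bound holds for inner products of unit vectors. The rescaled rows of $\Xi$ have total mean square at most $CR^{-6}$. Conditioning on the circles for the main term, and using Cauchy–Schwarz for the terms involving $\Xi$, we get
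$$\mathbb E\|\tilde Y^\top\tilde Y-\hat Y^\top\hat Y\|_F\le CR^{-3}.$$

Let $Z$ be $\tilde Y$ stacked on top of $R^{-1}\mathbf I_{2R}$. By Markov's inequality, with probability at least $1-C/R$,
$$\hat Y^\top\hat Y\preceq Z^\top Z,\qquad \|Z\|_F^2\le\|\hat Y\|_F^2+4/R.\tag{10}$$
Apply (7) to $Z$ with an integer $r_j$ chosen below, and read the selected $O(r_j)$ columns of $\hat Y$ in full. Let $S$ be spanned by $U$ and by the images under $W$ of these columns, for all $1\le j\le K$.

Write $\Pi Z=ZV$, where only the selected rows of $V$ are nonzero. Then $QW\hat YV=0$. Since $U\subset S$,
$$QY=QW\hat Y(\mathbf I-V)-QW\Xi.$$
On the event (10), $\|\hat Y(\mathbf I-V)\|\le\|Z(\mathbf I-V)\|\le\|Z\|_F/\sqrt{r_j}$. We always have
$$\|QM_j\|\le\|QY\|+\|YY^\top-M_jM_j^\top\|^{1/2}\qquad\text{and}\qquad\|QM_j\|\le C.$$
Combining these bounds with (9) gives
$$\mathbb E\|QM_j\|\le Ct_j/\sqrt{r_j}+C2^{-K}.$$

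**Step 5: the budget.** Let $\beta=\max(0,(3-\nu)/2)$ and $r_j=\lceil K^{\nu+\beta}j^{-(1+\nu)/2}\rceil$. Note that $\nu\ne3$. Summing (1) over dyadic blocks gives $\sum_{j\le K}b_jj^{(3+\nu)/2}\le CK^\beta$. By Cauchy–Schwarz,
$$\sum_{j=1}^Kt_j\sqrt{j/r_j}\le\Big(\sum_{j=1}^Kjb_j/r_j\Big)^{1/2}\le CK^{-\nu/2}.$$
So the right side of (8) has expectation at most $CK^{-\nu/2}$. Screening uses $C^K$ samples. The full columns use at most
$$Cd\sum_{j\le K}jr_j\le Cd\,(K^2+K^{\nu+2\beta})\le CdK^{\max(\nu,3)}.$$

Finally, $S\oplus\mathbb Re_0$ has dimension at most $C^K$. The restriction of $f$ to its unit sphere has norm at most one in the RKHS of $\kappa$ there. Proposition 2, with fresh randomness, learns this restriction to error $CK^{-\nu/2}$ from $C^K$ further samples. We return that estimate composed with $\pi$. $\square$

## H Proof of Theorem 3

For the upper bound, apply Proposition 3 with
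$$K=\big\lfloor c\min\{(n/d)^{1/\max(\nu,3)},\ \log n\}\big\rfloor,$$
and use the zero predictor if $K=0$.

The logarithmic term of the lower bound was proved in Appendix F.2. It dominates $\sqrt{d/n}$ up to a constant when $n>d^2/16$, so assume $n\le d^2/16$.

We use the bound by Bernstein numbers from Kunsch (2016). If $\|f\|_\infty\ge\delta\|f\|_{\mathcal H}$ on a subspace of dimension $2n$, then every randomized adaptive method using $n$ linear functionals has error at least an absolute constant times $\delta$.

Let $r=\lceil4n/d\rceil\le d/2$, and consider the functions $f(x)=\sum_{i\le r<i'}B_{ii'}x_ix_{i'}$, where the subscripts now denote coordinates. They form a space of dimension $r(d-r)\ge2n$. On this space,
$$\|f\|_\infty=\frac{\|B\|}2\ge\frac{\|B\|_F}{2\sqrt r}\ge\frac{\sqrt{a_2}}{2\sqrt r}\,\|f\|_{\mathcal H}.$$
Hence $\mathcal E(n,d,0)\ge c\sqrt{d/n}$.

If $\nu<3$ and $n\ge d\log^3d$, then $(n/d)^{1/3}\ge c\log n$, so the two bounds match. If $n/d\to\infty$, Proposition 2 with a slowly growing $K$ gives $\mathcal E\to0$. If $n/d$ stays bounded along a subsequence with $d\to\infty$, the lower bound and monotonicity in $n$ keep $\mathcal E$ away from zero. $\square$
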